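# The minimal number of forced blocks for learning short-time flows of forced Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many blocks of a Generalized Forced Hamiltonian Neural Network must carry a force when the number of unforced blocks is unrestricted. The target is the flow of an arbitrary smooth forced Hamiltonian system with $n$ degrees of freedom, on a ball, over a sufficiently small fixed time step $h$. For approximation to arbitrary accuracy in the $C^r$ norm, the answer is one if $n=1$ or $r<1$, and two otherwise. For uniform approximation, the single force need not be trained: any smooth componentwise friction law whose derivative changes sign suffices. In the opposite direction, for every $n\ge2$ we give a system with a locally quadratic force for which the best $C^1$ error with one forced block is of exact order $h^3$. Thus no network with one forced block improves on the order of Strang splitting in this norm. The construction uses a Moser flow that preserves a periodic two-form, and the lower bound comes from the Hopf bundle.

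## 1 Introduction

A mechanical system subject to friction or other non-conservative forces is described on $\mathbb R^{2n}$ by

$$\dot q=\frac{\partial H}{\partial p}(q,p,t),\qquad \dot p=-\frac{\partial H}{\partial q}(q,p,t)+f(q,p,t).\tag{1.1}$$

Brantner and Tyranowski [2] proposed to learn its flow $F_h$ over a fixed time step $h$ with a Generalized Forced Hamiltonian Neural Network (GFHNN). This is a composition of Lagrange-d'Alembert-Euler blocks

$$LDE_{T,U,f}(q,p)=\big(q',\;p-\nabla U(q')+f(q',p)\big),\qquad q'=q+\nabla T(p),\tag{1.2}$$

each with its own multilayer perceptrons $T$, $U$ and $f$. We call a block *forced* if $f\not\equiv0$. All other blocks are symplectic.

The universal approximation theorem [2, Theorem 3.4] spends one forced block on every step of a Lie-Trotter scheme. Its proof therefore uses on the order of $1/\epsilon$ forced blocks for accuracy $\epsilon$. The goal of this work is to find the least possible number. For smooth systems on a ball and small fixed $h$, we show that it is

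| | $C^r$ with $0\le r<1$ | $C^r$ with $r\ge1$ |
|---|---|---|
| $n=1$ | 1 | 1 |
| $n\ge2$ | 1 | 2 |

The admissible time step does not depend on the accuracy. We place no bound on the widths or on the number of unforced blocks. We now relate this result to earlier work.

### 1.1 Symplectic and conformally symplectic networks

Networks of unforced blocks [5, 7] approximate all symplectic diffeomorphisms of $\mathbb R^{2n}$ on compact sets, by a theorem of Turaev [18]. The closest precursor of our upper bound is due to Gong et al. [3]. They surround a symplectic network with linear momentum scalings and prove density among conformally symplectic maps, which covers scalar linear damping. In that setting the target is exactly a symplectic map composed with a scaling. For general forces, our lower bound shows that an exact factorization with one forced block need not exist. Uniform approximation is nevertheless possible for small time steps.

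### 1.2 Coupling layers

A block with $T=0$ is a coupling layer, not necessarily invertible. Factorizations of near-identity maps into such layers are a standard tool; see Teshima et al. [17]. Our upper bound of two is an elementary variant of this idea. The case $n=1$ uses Knothe's triangular construction [9]. The main contributions of this paper are the upper bound of one for $n\ge2$ and the lower bound of two.

### 1.3 Order barriers for splitting methods

Splitting methods with positive coefficients have order at most two [14, 16]; see [1] for recent extensions. These barriers concern compositions of flows of the given vector fields and some of their commutators. In contrast, the factors in our lower bound are arbitrary. They may depend on the system and on $h$ in any way, and need not be close to the identity.

### 1.4 Tools from symplectic geometry

We rely on Moser's method [12], whose quantitative form was applied to nearly symplectic maps by Müller [13]. Our construction is inspired by inflation along symplectic submanifolds [10] and by the regularization of symplectic forms along normal crossings [11]. The rearrangement of small squares in Section 3.3 is in the spirit of Katok [8]. The eigenbundle in the lower bound is the one familiar from Berry's phase [15].

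### 1.5 Outline of the paper

Section 2 fixes notation and collects standard facts. Section 3 proves the approximation theorems with one forced block. Section 4 treats derivatives, proves the lower bound, and establishes the table. Section 5 covers parametric and stochastic systems, and Section 6 states what remains open.

## 2 Forced blocks and symplectic forms

We first restate the problem in terms of symplectic forms. All maps, forms, Hamiltonians and forces are of class $C^\infty$ unless stated otherwise. The letter $K$ denotes a closed ball, and for non-integer $r$ the norm of $C^r(K)$ is the Hölder norm. We write

$$z=(q,p),\qquad z_j=(q_j,p_j),\qquad \omega_j=dq_j\wedge dp_j,\qquad \omega=\sum_j\omega_j,\qquad J(q,p)=(-p,q).$$

The pointwise norm of a two-form is $|\beta|=\max_{|u|=|v|=1}|\beta(u,v)|$. The group of diffeomorphisms of $\mathbb R^{2n}$ preserving $\omega$ is denoted by $\mathrm{Symp}$.

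### 2.1 Forced Hamiltonian flows

As in [2, Assumption 2.1], we take $H$ hyperregular and assume that all solutions of (1.1) exist on a common time interval $[0,h_*]$. Let $F_h$ be the flow from time $0$ to time $h$. Differentiating $F_t^*\omega$ gives

$$F_h^*\omega=\omega+\int_0^hF_t^*\Big(\sum_j dq_j\wedge df_j\Big)\,dt.\tag{2.1}$$

Given $K$, multiply the vector field by a compactly supported function equal to one near $\bigcup_tF_t(K)$. We call the resulting flow $\hat F_h$ the *localized flow*. It agrees with $F_h$ near $K$ and is the identity outside a fixed ball. For every $r$,

$$\|\hat F_h-\mathrm{id}\|_{C^r(\mathbb R^{2n})}=O(h).\tag{2.2}$$

### 2.2 Networks with one forced block

Fix a smooth, bounded, non-constant activation function. Let $\mathcal G_k$ be the set of GFHNNs of any depth and width with at most $k$ forced blocks. A *kick* is a map $V(q,p)=(q,p+f(q,p))$, that is, $V=LDE_{0,0,f}$. It need not be invertible.

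**Proposition 2.1.** *Every element of $\mathcal G_1$ has the form*

$$\sigma_1\circ V\circ\sigma_0,\qquad \sigma_0,\sigma_1\in\mathrm{Symp},\quad V\text{ a kick}.\tag{2.3}$$

*Conversely, every map (2.3) lies in the $C^r(K)$ closure of $\mathcal G_1$, for all $r$ and $K$.*

*Proof.* A block (1.2) is a symplectic shear followed by a kick, which gives the first claim.

For the converse we use two published results, in the form employed in [2, Section 3.3]. By [18, Theorem 2], every element of $\mathrm{Symp}$ is a $C^r$ limit on compact sets of compositions of Hénon-like maps, and hence of compositions of maps $LDE_{T,U,0}$. By [6, Theorem 3], perceptrons approximate smooth functions together with any finite number of derivatives on compact sets. Composition is continuous for these topologies, and the claim follows. ∎

### 2.3 Moser's method

For $c>0$, a two-form $\Omega$ is called *$c$-tame* if $\Omega(u,Ju)\ge c|u|^2$ at every point and for every $u$. The form $\omega$ is $1$-tame.

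A closed two-form $\beta$ has the *radial primitive*

$$\alpha_z(v)=\int_0^1t\,\beta_{tz}(z,v)\,dt,$$

which grows at most linearly if $\beta$ is bounded.

**Proposition 2.2.** *Let $\Omega$ and $\Omega'=\Omega+d\alpha$ be closed and $c$-tame, with $\alpha$ of at most linear growth. Put $\Omega^t=\Omega+t\,d\alpha$ and define $X_t$ by $\Omega^t(X_t,\cdot)=-\alpha$ for $0\le t\le1$. Then the time-one map $m$ of $X_t$ is a diffeomorphism with $m^*\Omega'=\Omega$. Moreover, pointwise,*

$$|X_t|\le\frac{|\alpha|}{c},\qquad |DX_t|\le\frac{|D\alpha|+|D\Omega^t|\,|X_t|}{c}.\tag{2.4}$$

*Proof.* The form $\Omega^t$ is $c$-tame, so $c|X_t|^2\le-\alpha(JX_t)$. This is the first bound. The second follows in the same way after differentiating the defining equation. Linear growth ensures that the flow $m_t$ exists, and

$$\tfrac{d}{dt}m_t^*\Omega^t=m_t^*(d\alpha+d\iota_{X_t}\Omega^t)=0.\qquad∎$$

## 3 Approximation with one forced block

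In this section we build the approximation from a periodic kick that acts on each degree of freedom separately. We then replace that kick by a prescribed one.

### 3.1 A periodic kick

Given a $\mathbb Z^2$-periodic function $b\ge0$ on $\mathbb R^2$ and numbers $\kappa\in(0,1)$ and $\delta\in(0,1]$, define

$$w_\delta(x,y)=\Big(x,\int_0^y\big[\kappa+(1-\kappa)\,b(x/\delta,y'/\delta)\big]\,dy'\Big).\tag{3.1}$$

Let $W_\delta$ act by $w_\delta$ on each $z_j$. Then $W_\delta$ is an invertible kick, its inverse is a kick, and

$$W_\delta^*\omega=\kappa\omega+(1-\kappa)\tau,\qquad \tau=\sum_jb(z_j/\delta)\,\omega_j.\tag{3.2}$$

**Proposition 3.1.** *For every $a\in(0,1)$ there is a function $b$ as above with the following property. Let $\kappa\in(0,1)$, and let $\chi_0,\chi_1$ be diffeomorphisms of $\mathbb R^{2n}$ such that*

$$\chi_0^*\omega=\omega+\kappa\beta,\qquad \chi_1^*\omega=\omega+\beta,\qquad \sup|\beta|\le a.\tag{3.3}$$

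*Then there are $\sigma_0^\delta,\sigma_1^\delta\in\mathrm{Symp}$ such that, on every compact set, the maps $\sigma_1^\delta\circ W_\delta^{-1}\circ\sigma_0^\delta$ have uniformly bounded first derivatives and converge uniformly to $\chi_1\circ\chi_0^{-1}$ as $\delta\to0$.*

*Proof.* Constants $C$ below are independent of $\delta$.

a) *A staircase map.* Choose $\ell>1$ with $\ell^2a<1$. Choose a function $s$ on $\mathbb R$ and a number $e>0$ such that

$$s(x+1)=s(x)+1,\qquad 0\le s'\le\ell,\qquad s=0\ \text{ on }[-e,e].$$

Let $\rho\ge0$ be $1$-periodic, of mean one, and supported in $(-e,e)+\mathbb Z$. Set $b(x,y)=\rho(x)\rho(y)$.

Let $R$ apply $x\mapsto\delta s(x/\delta)$ to each of the $2n$ coordinates. Then

$$|R-\mathrm{id}|\le C\delta,\qquad |DR|\le\ell,\qquad |D^2R|\le C/\delta.$$

By the choice of the support of $\rho$,

$$b(z_j/\delta)\ne0\quad\Longrightarrow\quad DR(z)\text{ vanishes on the }z_j\text{-plane}.\tag{3.4}$$

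Define the closed forms

$$\Omega_1=\omega+R^*\beta,\qquad \Omega_0=\kappa\Omega_1+(1-\kappa)\tau.$$

We have $|R^*\beta|\le\ell^2a$ and $\tau(u,Ju)\ge0$. Hence $\Omega_0$, $\Omega_1$, $\chi_0^*\omega$ and $\chi_1^*\omega$ are all $c$-tame with $c=\kappa(1-\ell^2a)$.

b) *Two small changes of variables.* Write $\rho=1+u'$ with $u$ periodic, and let $R_t=(1-t)\,\mathrm{id}+tR$. Define one-forms by

$$\gamma=\delta\sum_j\big[u(q_j/\delta)\rho(p_j/\delta)\,dp_j-u(p_j/\delta)\,dq_j\big],$$

$$\zeta_z(v)=\int_0^1\beta_{R_t(z)}\big(R(z)-z,\;DR_t(z)v\big)\,dt.$$

Direct differentiation gives $d\gamma=\tau-\omega$, and the homotopy formula gives $d\zeta=R^*\beta-\beta$. Consequently,

$$\Omega_1-\chi_1^*\omega=d\zeta,\qquad \Omega_0-\chi_0^*\omega=d\big(\kappa\zeta+(1-\kappa)\gamma\big).$$

We have $|\gamma|+|\zeta|\le C\delta$ everywhere. On each compact set, $|D\gamma|+|D\zeta|\le C$ and $|D\Omega_i|\le C/\delta$.

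Proposition 2.2 now gives diffeomorphisms $\theta_0,\theta_1$ with

$$(\chi_i\circ\theta_i)^*\omega=\Omega_i,\qquad i=0,1.\tag{3.5}$$

By (2.4), their generating vector fields are $O(\delta)$ everywhere and have derivatives $O(1)$ on compact sets. Thus $|\theta_i^{\pm1}-\mathrm{id}|\le C\delta$. By Grönwall's inequality, $|D\theta_i^{\pm1}|\le C$ on compact sets.

c) *A change of variables that preserves $\tau$.* Let $\alpha$ be the radial primitive of $\beta$. Apply Proposition 2.2 to $\omega$ and $\Omega_1$, using the primitive $R^*\alpha$. This gives a diffeomorphism $m$ with $m^*\Omega_1=\omega$. Its generating field satisfies

$$\omega(X_t,v)+t\,(R^*\beta)(X_t,v)=-(R^*\alpha)(v)\qquad\text{for all }v.$$

Suppose that $b(z_j/\delta)\neq0$, and let $v$ lie in the $z_j$-plane. By (3.4), both terms containing $R^*$ vanish, so $\omega(X_t,v)=0$. The $z_j$-component of $X_t(z)$ is therefore zero.

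It follows that $\iota_{X_t}\tau=0$ everywhere. Since $\tau$ is closed, $m^*\tau=\tau$. By (3.2),

$$m^*\Omega_1=\omega,\qquad m^*\Omega_0=W_\delta^*\omega.\tag{3.6}$$

d) *Cancellation.* By (3.5) and (3.6), the maps

$$\sigma_1^\delta=\chi_1\circ\theta_1\circ m,\qquad \sigma_0^\delta=W_\delta\circ(\chi_0\circ\theta_0\circ m)^{-1}$$

are symplectic. We need no estimate on $m$, because it cancels:

$$\sigma_1^\delta\circ W_\delta^{-1}\circ\sigma_0^\delta=\chi_1\circ\theta_1\circ\theta_0^{-1}\circ\chi_0^{-1}.$$

The estimates in b) complete the proof. ∎

### 3.2 Approximation theorem with one forced block

**Theorem 3.2 (One forced block below $C^1$).** *Let $\varphi$ be a diffeomorphism of $\mathbb R^{2n}$ such that $\varphi^*\omega$ is bounded and $c$-tame for some $c>0$. Then $\varphi$ lies in the $C^r(K)$ closure of $\mathcal G_1$ for every $K$ and every $0\le r<1$.*

*Proof.* Write $\varphi^*\omega=\omega(A\,\cdot,\cdot)$. The hypotheses say that $\langle Au,u\rangle\ge c|u|^2$ and $|A|\le M$ for some $M>c$. With $\lambda=c/M^2$ we obtain

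$$|\lambda A-I|\le a:=(1-c^2/M^2)^{1/2}<1.$$

Let $\Lambda(q,p)=(q,\lambda p)$ and $\chi_1=\Lambda\circ\varphi$. Then $\beta=\chi_1^*\omega-\omega$ satisfies $\sup|\beta|\le a$.

Let $\alpha$ be the radial primitive of $\beta$. Proposition 2.2, applied to $\omega+\kappa\beta$ and $\omega$ with the primitive $-\kappa\alpha$, gives $\chi_0$ satisfying (3.3). By (2.4), $\chi_0^{-1}\to\mathrm{id}$ in $C^1$ on compact sets as $\kappa\to0$. It therefore suffices to approximate $\varphi\circ\chi_0^{-1}$ for fixed $\kappa$.

By Proposition 3.1, this map is the uniform limit on $K$ of

$$(\Lambda^{-1}\circ\sigma_1^\delta\circ\Lambda)\circ(\Lambda^{-1}\circ W_\delta^{-1})\circ\sigma_0^\delta,$$

with bounded first derivatives. These maps have the form (2.3). The $r$-Hölder seminorm of a map $u$ on $K$ is at most $(2\sup|u|)^{1-r}(\sup|Du|)^r$, so the convergence holds in $C^r(K)$. Proposition 2.1 finishes the proof. ∎

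**Remark.** By (2.2), the theorem applies to every localized flow for small $h$. An explicit range is available if the derivatives of the vector field and of the force are globally bounded by $L$ and $\nu$, respectively. Then (2.1) gives $|F_h^*\omega-\omega|\le\nu(e^{2Lh}-1)/L$. Hence the theorem applies to $F_h$, on every ball, whenever $h<(2L)^{-1}\log(1+L/\nu)$.

### 3.3 A prescribed friction law

Let $\phi:\mathbb R\to\mathbb R$ be a function whose derivative takes both positive and negative values. Put $v(x,y)=(x,y+\phi(y))$, and let $V_\phi$ be the kick acting by $v$ on each $z_j$. Examples are Rayleigh's law $\phi(y)=y-y^3/3$ and the two-neuron network $\phi(y)=\tanh(y+1)-\tanh(y-1)$.

By continuity, there are $\eta\in(0,1)$ and a compact interval $Y$ with $\phi'(Y)=[-\eta,\eta]$.

**Proposition 3.3.** *Let $w$ be a diffeomorphism of $\mathbb R^2$ whose Jacobian determinant $j$ takes values in $[1-\eta,1+\eta]$. Then there are symplectic diffeomorphisms $S_N,S_N'$ of $\mathbb R^2$ such that $S_N'\circ v\circ S_N\to w$ uniformly on compact sets.*

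*Proof.* Choose $\tilde\phi$ equal to $\phi$ on an open interval $Y'\supset Y$, with $\sup|\tilde\phi'|<1$. The corresponding map $\tilde v$ is a diffeomorphism.

a) *Matching the Jacobian in the mean.* Tile $D_N=[-N,N]^2$ by a fine grid, and shrink the tiles slightly to obtain rows of disjoint closed squares. For each such square $Q$, choose $y_Q\in Y$ such that $1+\phi'(y_Q)$ is the value of $j$ at the center of $Q$.

Choose a function $A(y)$ equal to $3Ni$ on the $i$-th row. Then $\xi=x+A(y)$ maps the squares onto disjoint closed intervals. Choose $B:\mathbb R\to Y$ equal to $y_Q$ on $\xi(Q)$ for each $Q$, and set

$$S_N(x,y)=\big(L\xi,\;y/L+B(\xi)\big).$$

This is a symplectic diffeomorphism. The Jacobian of $\tilde v\circ S_N$ is $j_N=1+\tilde\phi'(y/L+B(\xi))$. It is bounded above and below by positive constants independent of $N$. Taking the grid fine, the gaps thin and $L$ large, we arrange that

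$$S_N(D_N)\subset\mathbb R\times Y',\qquad \|j_N-j\|_{L^3(D_N)}\le1/N.$$

b) *Correcting the Jacobian.* Use a cutoff function to write $j-j_N=g_1+g_2$, where $g_1$ is supported in $D_N$, $\|g_1\|_{L^3}\le1/N$, and $g_2=0$ on $D_{N-1}$.

Let $u$ be the Newtonian potential of $g_1$. Then $u_x\,dy-u_y\,dx$ is a primitive of $g_1\,dx\wedge dy$. The $L^{3/2}$ norm of $1/|z|$ over any translate of $D_N$ is $O(N^{1/3})$. By Hölder's inequality, this primitive is uniformly $O(N^{-2/3})$. The radial primitive of $g_2\,dx\wedge dy$ grows at most linearly and vanishes on $D_{N-1}$.

Proposition 2.2 thus gives diffeomorphisms $\theta_N$ such that $w\circ\theta_N$ has Jacobian $j_N$ and $\theta_N\to\mathrm{id}$ uniformly on compact sets. The map $S_N'=w\circ\theta_N\circ(\tilde v\circ S_N)^{-1}$ is symplectic, and $S_N'\circ v\circ S_N=w\circ\theta_N$ on $D_N$. ∎

**Theorem 3.4 (A single prescribed kick).** *Suppose that $\phi'$ takes both signs. For every system (1.1) and every $K$, there is $h_0>0$ with the following property. For all $0<h\le h_0$ and $\epsilon>0$, there are unforced networks $\sigma_0,\sigma_1\in\mathcal G_0$ such that*

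$$\|F_h-\sigma_1\circ V_\phi\circ\sigma_0\|_{C^0(K)}<\epsilon.$$

*Proof.* Take $b$ from Proposition 3.1 with $a=1/2$. Fix $\kappa$ so close to $1$ that $(\kappa+(1-\kappa)b)^{-1}$ takes values in $[1-\eta,1+\eta]$. Then $w_\delta^{-1}$ satisfies the hypothesis of Proposition 3.3 for every $\delta$.

Let $\varphi=\hat F_h$ and $\vartheta=\sum_jq_j\,dp_j$. Consider

$$\Theta=\frac{\omega-\kappa\varphi^*\omega}{1-\kappa}=\omega-\frac{\kappa}{1-\kappa}\,d(\varphi^*\vartheta-\vartheta).$$

The form $\varphi^*\vartheta-\vartheta$ is supported in a fixed ball and is $O(h)$ in $C^2$. For small $h$, Proposition 2.2 therefore gives $\chi_0$ with $\chi_0^*\Theta=\omega$ and $\|\chi_0-\mathrm{id}\|_{C^1}=O(h)$.

Put $\chi_1=\varphi\circ\chi_0$ and $\beta=\chi_1^*\omega-\omega$. The identity $\chi_0^*\Theta=\omega$ is equivalent to $\chi_0^*\omega=\omega+\kappa\beta$. Moreover, $\sup|\beta|=O(h)$. Thus (3.3) holds for $h\le h_0$, where $h_0$ is independent of $\epsilon$.

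By Proposition 3.1, we can fix $\delta$ such that $\sigma_1^\delta\circ W_\delta^{-1}\circ\sigma_0^\delta$ is within $\epsilon/2$ of $\varphi$ on $K$. Apply Proposition 3.3 to each planar factor of $W_\delta^{-1}$. The $n$-fold products of $S_N$ and of $S_N'$ are symplectic, so they can be absorbed into the outer factors. Finally, approximate those two factors by unforced networks as in Proposition 2.1. ∎

**Remark.** Among laws with $\phi'>-1$, the sign condition is necessary. Without it, the maps $\sigma_1\circ V_\phi\circ\sigma_0$ are embeddings that either never increase or never decrease volume. Each property passes to a diffeomorphism that is their uniform limit on a ball. This excludes the flows with $f=p$ or those with $f=-p$. For the same reason, $\mathcal G_0$ cannot approximate either flow.

## 4 Approximation of derivatives

We now show that the restriction $r<1$ in Theorem 3.2 is sharp when $n\ge2$. We begin with the upper bounds that hold for all $r$.

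### 4.1 Exact factorizations

**Proposition 4.1.** *Let $\varphi=(Q,P)$ be a diffeomorphism of $\mathbb R^{2n}$.*

*(i) If $\sup|D\varphi-I|\le1/2$, then $\varphi=LDE_{T,0,f_2}\circ LDE_{-T,0,f_1}$ with $T=|p|^2/2$ and smooth $f_1,f_2$.*

*(ii) If $n=1$ and $\varphi$ is the identity outside a ball, then $\varphi=\sigma\circ V$ with $\sigma\in\mathrm{Symp}$ and $V$ a kick.*

*Proof.* (i) Let $f_1(x,p)=Q(x+p,p)-x-p$. The first block, followed by the position update of the second, is the map

$$G(z)=(Q,\;Q-q+p)=z+(Q-q,\;Q-q).$$

Since $\sup|DG-I|\le\sqrt2/2$, this is a diffeomorphism. Take $f_2(x,y)=P(G^{-1}(x,y))-y$.

(ii) The kick $V(q,p)=\big(q,\int_0^p\det D\varphi(q,y)\,dy\big)$ is a diffeomorphism with the same Jacobian as $\varphi$. Take $\sigma=\varphi\circ V^{-1}$. ∎

### 4.2 A topological obstruction

The derivative of a kick maps the subspace $\{0\}\times\mathbb R^n$ into itself. Hence, for a map $\psi$ of the form (2.3), the subspaces

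$$L(z)=D\sigma_0(z)^{-1}(\{0\}\times\mathbb R^n)\tag{4.1}$$

form a continuous Lagrangian field on which $\psi^*\omega$ also vanishes. The existence of such a field has a topological consequence.

**Proposition 4.2.** *Let $B$ be a continuous field of real $2n\times2n$ matrices on a two-sphere, with no eigenvalues on the imaginary axis, such that $\omega(B\,\cdot,\cdot)$ is skew-symmetric. Let $\mathcal E^+$ and $\mathcal E^-$ be its spectral subbundles for the right and left half-planes, and suppose that $\mathcal E^+$ has real rank two. If $\omega(B\,\cdot,\cdot)$ vanishes on a continuous Lagrangian field $L$, then $\mathcal E^+$ has a continuous nowhere vanishing section.*

*Proof.* Skew-symmetry means that $\omega(Bu,v)=\omega(u,Bv)$. At each point, the spectral projector $\Pi$ onto $\mathcal E^+$ is a real polynomial in $B$, so it satisfies the same identity. Thus $\mathcal E^+$ and $\mathcal E^-$ are $\omega$-orthogonal, and both are symplectic.

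Since $L$ is its own $\omega$-orthogonal complement, $BL\subset L$. Hence

$$L=(L\cap\mathcal E^+)\oplus(L\cap\mathcal E^-).$$

The summands are isotropic, so their dimensions are at most $1$ and $n-1$. Both bounds must be attained. Therefore $\Pi L$ is a real line subbundle of $\mathcal E^+$, and every real line bundle over the two-sphere is trivial. ∎

### 4.3 A system with a quadratic force

For $n\ge2$, consider $H=|p|^2/2$ and a compactly supported force given on the ball $|z|\le2$ by

$$f_1=\tfrac12(p_1^2-p_2^2),\qquad f_2=-p_1p_2+\tfrac12(q_1^2-1),\qquad f_j=-p_j\quad(j\ge3).\tag{4.2}$$

We examine its flow on the two-sphere

$$\Sigma=\{q_1^2+p_1^2+p_2^2=1,\ \text{all other coordinates zero}\}.$$

**Theorem 4.3 (Sharp order barrier for one forced block).** *Let $K$ be the closed unit ball. For the system (4.2) there are $c,C,h_0>0$ such that, for $0<h\le h_0$,*

$$c\,h^3\le\inf_{\psi\in\mathcal G_1}\|F_h-\psi\|_{C^1(K)}\le C\,h^3.$$

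*In fact, every map $\psi$ of the form (2.3) satisfies $\max_\Sigma|D\psi-DF_h|\ge c\,h^3$.*

*Proof.* a) *The upper bound.* Strang splitting composes a half step of the Hamiltonian flow, a full step of the flow of $\dot q=0$, $\dot p=f$, and another Hamiltonian half step. It has the form (2.3) and is of order two [4, Section II.5]. Its difference from $F_h$ is smooth in $(h,z)$, so this difference is $O(h^3)$ in $C^1(K)$. Now apply Proposition 2.1.

b) *Expansion of $F_h^*\omega$.* Let $h\le1$ be small enough that trajectories from $\Sigma$ stay in $|z|<2$. The degrees of freedom $j\ge3$ decouple and contribute $e^{-h}\omega_j$ to $F_h^*\omega$. For the first two,

$$\sum_{j\le2}dq_j\wedge df_j=p_1\beta_1-p_2\beta_2-q_1\,dq_1\wedge dq_2,$$

where

$$\beta_1=dq_1\wedge dp_1-dq_2\wedge dp_2,\qquad \beta_2=dq_1\wedge dp_2+dq_2\wedge dp_1.$$

At $z=(q,p)\in\Sigma$ we have $q_1^2-1=-|p|^2$, so the vector field is $O(|p|)$ there. Hence

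$$F_t(z)=z+O(h|p|)\qquad(0\le t\le h).\tag{4.3}$$

On the tangent space at $z$, introduce coordinates $(x,y)\in\mathbb R^n\times\mathbb R^n$ by

$$\Gamma(x,y)=\big(h(x/\sqrt{12}-y/2),\;y\big).$$

We also write $\omega,\beta_1,\beta_2$ for the same expressions in $(x,y)$. Then $\Gamma^*\omega=(h/\sqrt{12})\,\omega$ and $|\Gamma|\le2$. For $0\le s\le1$ and unit vectors $(x,y)$, the variational equation gives

$$DF_{hs}(z)\,\Gamma(x,y)=\Big(h\big[x/\sqrt{12}+(s-\tfrac12)y+O(h)\big],\;y+O(h)\Big).$$

Under this linear map, $\beta_i$ pulls back to $(h/\sqrt{12})\beta_i+O(h^2)$ for $i=1,2$. Since $\int_0^1(s-\frac12)\,ds=0$ and $\int_0^1(s-\frac12)^2\,ds=\frac1{12}$, the average over $s$ of the pullback of $dq_1\wedge dq_2$ is

$$\frac{h^2}{12}\beta_3+O(h^3),\qquad \beta_3=dx_1\wedge dx_2+dy_1\wedge dy_2.$$

Combining these facts with (2.1) and (4.3), we obtain, uniformly on $\Sigma$,

$$\frac{\sqrt{12}}h\,\Gamma^*(F_h^*\omega)_z=\omega+hp_1\beta_1-hp_2\beta_2-\frac{h^2q_1}{\sqrt{12}}\beta_3+(e^{-h}-1)\sum_{j\ge3}\omega_j+O(h^2|p|+h^3).\tag{4.4}$$

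c) *The Hopf bundle.* Identify $(x,y)$ with $x+iy\in\mathbb C^n$, so that $\omega(u,v)=\operatorname{Im}\sum_j\bar u_jv_j$. The right-hand side of (4.4), without the remainder, equals $\omega((I+M)\,\cdot,\cdot)$, where

$$M(z)=\begin{pmatrix}hp_1&-hp_2-ih^2q_1/\sqrt{12}\\[2pt]-hp_2+ih^2q_1/\sqrt{12}&-hp_1\end{pmatrix}\oplus(e^{-h}-1)I_{n-2}.$$

This matrix is Hermitian, and hence symmetric as a real operator. Its first block has eigenvalues $\pm g$, where

$$g=\big(h^2|p|^2+h^4q_1^2/12\big)^{1/2},\qquad \max\big\{h|p|,\;h^2/\sqrt{12}\big\}\le g\le h.\tag{4.5}$$

Since $1-e^{-h}\ge h/2$, every eigenvalue of $M$ has modulus at least $g/2$. The only positive eigenvalue is $g$.

The first block divided by $g$ defines a homeomorphism from $\Sigma$ onto the set of Hermitian $2\times2$ matrices with eigenvalues $\pm1$. Taking the positive eigenline identifies this set with $\mathbb{CP}^1$. The positive eigenbundle of $M$ is therefore the Hopf line bundle. It has real rank two and Euler number $\pm1$, so it has no nowhere vanishing section.

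d) *The lower bound.* Let $\psi$ have the form (2.3), and suppose that $\epsilon=\max_\Sigma|D\psi-DF_h|<ch^3$, where $c\le1$. Define a continuous field of real matrices $E$ on $\Sigma$ by

$$\frac{\sqrt{12}}h\,\Gamma^*(\psi^*\omega)_z=\omega\big((I+M+E)\,\cdot,\cdot\big).$$

The forms $\psi^*\omega$ and $F_h^*\omega$ differ by $O(\epsilon)$ on $\Sigma$. By (4.4) and (4.5),

$$|E|\le C_1(hg+\epsilon/h)\le C_1(h+\sqrt{12}\,c)\,g,$$

with $C_1$ independent of $h$, $c$ and $\psi$. Choose $h_0$ and $c$ so small that $|E|<g/2$.

For real $\xi$, the symmetry of $M$ gives $|(M-i\xi)^{-1}|\le2/g$ on the complexification of $\mathbb R^{2n}$. Thus none of the matrices $M+tE$, $0\le t\le1$, has an eigenvalue on the imaginary axis. Their spectral projectors vary continuously on $\Sigma\times[0,1]$. Consequently, the bundle $\mathcal E^+$ of $B=M+E$ is isomorphic to the Hopf bundle as a real vector bundle.

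On the other hand, let $L$ be the field (4.1). Then $\Gamma^{-1}L$ is a continuous Lagrangian field on which $\omega(B\,\cdot,\cdot)$ vanishes. Proposition 4.2 gives a nowhere vanishing section of $\mathcal E^+$, a contradiction. ∎

**Remark.** For this system, uniform approximants with one forced block must oscillate. Suppose that $u=\psi-F_h$ satisfies $|u|\le\epsilon\le ch^3/4$ on the ball of radius two. Taylor's formula with increment $d=4\epsilon/(ch^3)$ gives $ch^3\le2\epsilon/d+\frac d2\sup|D^2u|$. Hence $\sup|D^2u|\ge c^2h^6/(4\epsilon)$ on that ball.

### 4.4 The minimal number of forced blocks

Let $k(n,r)$ be the least $k$ with the following property: for every smooth system (1.1) with $n$ degrees of freedom and every $K$, there is $h_0>0$ such that $F_h$ lies in the $C^r(K)$ closure of $\mathcal G_k$ for all $0<h\le h_0$.

**Theorem 4.4 (Minimal number of forced blocks for small time steps).** *For all $n\ge1$ and all real $r\ge0$,*

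$$k(n,r)=\begin{cases}1&\text{if }n=1\text{ or }r<1,\\2&\text{if }n\ge2\text{ and }r\ge1.\end{cases}$$

*Proof.* The remark after Theorem 3.4 gives $k(n,r)\ge1$. Theorem 4.3 gives $k(n,r)\ge2$ for $n\ge2$ and $r\ge1$.

For the upper bounds, pass to the localized flow and use (2.2). Theorem 3.2 covers $r<1$. Propositions 4.1(ii) and 2.1 cover $n=1$. In the remaining cases, approximate the two blocks of Proposition 4.1(i) by neural blocks, using [6, Theorem 3]. ∎

## 5 Parametric and stochastic systems

In the parametric networks of [2, Section 4], the functions $T$, $U$ and $f$ receive a parameter $\mu$ as an additional input. For uniform approximation near the identity, the force does not need this input.

**Corollary 5.1.** *Suppose that $\phi'$ takes both signs. Let $\varphi_{h,\mu}$ be a smooth family of diffeomorphisms of $\mathbb R^{2n}$, defined for small $h\ge0$ and for $\mu$ near a closed ball $P\subset\mathbb R^l$. Assume that $\varphi_{0,\mu}=\mathrm{id}$ and that all the maps are the identity outside a common ball. Then there is $h_0>0$ such that, for $0<h\le h_0$ and every $K$, the map $(z,\mu)\mapsto\varphi_{h,\mu}(z)$ is a uniform limit on $K\times P$ of maps*

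$$(z,\mu)\longmapsto\sigma_{1,\mu}\circ V_\phi\circ\sigma_{0,\mu}(z),$$

*where $\sigma_{0,\mu}$ and $\sigma_{1,\mu}$ are unforced parametric networks.*

*Proof.* Follow the proof of Theorem 3.4 with $\varphi=\varphi_{h,\mu}$ and $\mu$ in a slightly larger closed ball. The choices of $b$ and $\kappa$ depend only on $\phi$. By compactness, all estimates are uniform in $\mu$, so $h_0$ and $\delta$ can be chosen independently of $\mu$. Then $W_\delta$, $S_N$ and $S_N'$ are also independent of $\mu$.

The Moser fields are given by formulas that are smooth in $\mu$. Hence the two outer symplectic factors form smooth families. Approximate them using [18, Theorem 2], which also holds for families depending on parameters in a ball (see [2, Section 4.3]), and then [6, Theorem 3]. ∎

The corollary applies to the localized flows of smooth parametric systems. It also applies to the stochastic midpoint map of [2, Section 5.2] with smooth coefficients. Indeed, cut off the drift and noise vector fields outside a neighborhood of $K$, and put $(\Delta t,\Delta W)=h\mu$ with $|\mu|\le1$. For small $h$, the implicit function theorem gives a family of the required kind. Thus, uniformly over sufficiently small increments, that map can be approximated with all the noise entering through symplectic blocks and a single deterministic kick between them.

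## 6 Summary

For smooth forced Hamiltonian systems on a ball and small time steps, one forced block gives arbitrary accuracy in every Hölder norm below $C^1$. In the uniform norm, this block can be any prescribed componentwise friction law whose derivative changes sign. For $n\ge2$, approximation of first derivatives requires two forced blocks in general, and two blocks in total suffice. With only one forced block, the local error $h^3$ of Strang splitting is optimal in $C^1$ for the system (4.2).

Two questions remain open. First, we do not know whether one forced block suffices for uniform approximation over arbitrary times when $n\ge2$. Theorem 3.2 requires tameness of $\varphi^*\omega$, whereas Proposition 4.1(ii) settles all times for $n=1$. Second, we have not bounded the number of unforced blocks. Such a bound would require control of the map $m$ in Proposition 3.1, which cancels in the composition but is present in both symplectic factors.

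## References

[1] K. Beauchard, A. Busnot Laurent, and F. Marbach. Control theory and splitting methods. arXiv:2407.02127.

[2] B. Brantner and T. M. Tyranowski. Learning deterministic and stochastic forced Hamiltonian systems. arXiv:2608.19688.

[3] J. Gong, P. Jin, D. Kuang, L. Li, and Y. Tang. CSympNet-ID: conformal-symplectic map learning for linearly damped Hamiltonian systems. arXiv:2607.03339.

[4] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, 2002.

[5] P. Horn, V. Saz Ulibarrena, B. Koren, and S. Portegies Zwart. A generalized framework of neural networks for Hamiltonian systems. *J. Comput. Phys.*, 521:113536, 2025.

[6] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

[7] P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132:166–179, 2020.

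[8] A. B. Katok. Ergodic perturbations of degenerate integrable Hamiltonian systems. *Math. USSR Izv.*, 7:535–571, 1973.

[9] H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 4:39–52, 1957.

[10] F. Lalonde and D. McDuff. The classification of ruled symplectic 4-manifolds. *Math. Res. Lett.*, 3:769–778, 1996.

[11] M. McLean, M. F. Tehrani, and A. Zinger. Normal crossings singularities for symplectic topology. *Adv. Math.*, 339:672–748, 2018.

[12] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

[13] S. Müller. Epsilon-non-squeezing and $C^0$-rigidity of epsilon-symplectic embeddings. arXiv:1805.01390.

[14] Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, 9:199–212, 1989.

[15] B. Simon. Holonomy, the quantum adiabatic theorem, and Berry's phase. *Phys. Rev. Lett.*, 51:2167–2170, 1983.

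[16] M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. *J. Math. Phys.*, 32:400–407, 1991.

[17] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. arXiv:2006.11469.

[18] D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity*, 16:123–135, 2003.
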